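\documentclass{article}
\usepackage[margin=1.06in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\epsilon}
\newcommand{\Ec}{\mathcal E}
\newcommand{\sa}{\mathsf a}
\newcommand{\ini}{\mathrm{in}}
\newcommand{\Vin}{V^{\mathrm{in}}}
\newcommand{\Dn}{D^{\mathrm{noise}}}
\newcommand{\Ds}{D^{\mathrm{sig}}}
\newcommand{\Ftr}{\mathcal F^{\mathrm{tr}}_{k,K}}
\newcommand{\Fts}{\mathcal F^{\mathrm{ts}}_{k,K}}
\DeclareMathOperator{\tr}{tr}

\title{Continual Learning with Gradient Descent for\\ Quadratic Neural Networks of Any Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
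\maketitle

\begin{abstract}
How wide must a neural network be to learn a stream of tasks without forgetting? We study this question for one-hidden-layer quadratic networks trained by gradient descent on $K$ orthogonal XOR-cluster tasks in dimension $d$. Taheri, Ghosh and Mazumdar showed that forgetting vanishes with $\widetilde\Omega(d^8K^4)$ neurons and $\widetilde\Theta(d^2K)$ samples per task. For the same algorithm, initialization and hinge loss, we prove train and test-time forgetting bounds at every width $m\ge2$, and we show that $\widetilde O(d\min\{\sqrt m,d\})$ samples per task suffice to learn and retain all tasks. In particular, with polylogarithmically many tasks and a small enough inverse-polylogarithmic noise-to-signal ratio, two neurons and $\widetilde O(d)$ samples are enough. This width is the least possible, and this sample size is optimal among all algorithms up to logarithmic factors. We also give a closed formula for the final loss that covers both the feature-learning and the kernel regime. The analysis does not linearize the network, and it follows training past the kink of the loss.
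\end{abstract}

\section{Introduction}
\subsection{Motivation}
A network trained on one task after another may lose what it learned first. Width is often proposed as a remedy, since the weights of a very wide network barely move. This explanation does not apply to networks that must change their features in order to learn, and few quantitative guarantees are available for them.

Taheri, Ghosh and Mazumdar \cite{TGM} introduced a model in which the question can be made precise. A quadratic network with $m$ neurons takes $T$ gradient steps of size $\eta$ on each of $K$ XOR-cluster tasks, using $n$ samples per task. Their main theorem takes $\eta T=\Theta(d^2)$, $n=\widetilde\Theta(d^2K)$ and $m=\widetilde\Omega(d^8K^4)$, and bounds the train-time forgetting of task $k$ by
\begin{equation}\label{eq:old}
\widetilde O\Big(\eta T\frac{\sqrt{K-k}}{d\sqrt n}+\eta T\frac{\sqrt{K-k}}{d^2\,\mathrm{polylog}(d)}+\eta^2T^2\frac{K^2}{\sqrt m}\Big).
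\end{equation}
The last term is the cost of replacing the network by its linearization. They leave the feature-learning regime as an open problem. We solve that problem for their model, and find that over-parameterization is not needed at all.

\paragraph{Techniques and Contributions.}
We split each margin into a task-specific signal, an offset shared by all tasks, and a centered fluctuation. Until some sample reaches margin one, gradient descent is a power iteration, which we follow using rotational symmetry and a leave-one-out argument. After that, the samples that enter the gradient depend on the whole trajectory, so we use estimates that hold for all subsets of the data at once. The offset is the main obstacle. It can move $\widetilde\Theta(\min\{\sqrt m,d\})$ times faster than the signal, and it shifts the margins of every earlier task. We reduce the dynamics to two coupled scalar sequences and show that the hinge loss itself keeps the offset small at the end of each task. With $\rho$ denoting the noise-to-signal ratio, we obtain the following.
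\begin{itemize}[left=2pt]
\item Train and test-time forgetting are $\widetilde O(\rho\sqrt K)$ once $\min\{m,d^2\}=\widetilde\Omega(K^4)$, and $\widetilde O(\rho K)$ already at logarithmic width. The latter bound extends to every $m\ge2$ at the price of a factor $(K/\delta)^{O(1/m)}$, where $\delta$ is the failure probability (Theorem~\ref{thm:main}).
\item All tasks are learned and retained with $n,\eta T=\widetilde\Theta(d\min\{\sqrt m,d\})$. For $m\ge\rho^{-4}$, the final loss of every task is given by an explicit function of $m$, $d$ and $\eta T$ (Theorem~\ref{thm:loss}).
\item If training stops just short of the kink, train-time forgetting decays polynomially in $n$ at a fixed polylogarithmic width. The second and third terms of \eqref{eq:old} both disappear (Theorem~\ref{thm:early}).
\item Every algorithm needs $\Omega(\rho^4d)$ samples, and no quadratic network can hold more than $O(\rho^{-4})$ tasks (Proposition~\ref{prop:lower}).
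\end{itemize}

\subsection{Related Works}
The closest work is \cite{TGM}, from which we take the model and the definitions of forgetting. Zheng et al.\ \cite{Zheng} later developed a stability analysis for general smooth Lipschitz losses. Their bound on empirical forgetting is expressed through gradient alignments along the trajectory, so it does not by itself give a width or a sample size for XOR clusters. Schliserman et al.\ \cite{Schliserman} describe weakly regularized continual learning in homogeneous networks as a sequence of projections, and prove local convergence when tasks recur. Other analyses concern linear models \cite{Evron}, the kernel limit \cite{Doan}, or data replay \cite{Ding}.

The benefit of width was observed in \cite{Mirzadeh} and qualified in \cite{Wenger,Guha}. Graldi et al.\ \cite{Graldi} relate forgetting to the amount of feature learning. Our results give a nonlinear setting in which strong feature learning and vanishing forgetting occur together.

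For a single Boolean XOR task, SGD is known to succeed with $\widetilde O(d)$ samples. Glasgow \cite{Glasgow} proved this for ReLU networks of polylogarithmic width, by a two-phase analysis. Taheri, Thrampoulidis and Mazumdar \cite{TTM} proved it for quadratic networks of constant width. These works use fresh batches and start from a random initialization, whereas here the data are reused and each task starts from trained weights. We borrow the view of early training as a power iteration from work on quadratic models, see \cite{Stoger}, and the leave-one-out trajectories from phase retrieval \cite{Chen}. Our sample lower bound is a routine second-moment argument, included as a benchmark; see \cite{Minsker} for related minimax results.

\subsection*{Notation}
We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$, $\|\cdot\|_*$ for the Frobenius and nuclear norms. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants, and a tilde also hides logarithmic factors. We set $[n]=\{1,\dots,n\}$ and $(s)_+=\max\{s,0\}$.

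\section{Main results}
\subsection{Problem Setup}
\subsubsection{Sequential Gradient Descent on a Quadratic Network}
The network is
\[
\Phi(w,x)=\frac1{2\sqrt m}\sum_{i=1}^m a_i\,(x^\top w^i)^2,
\]
with fixed signs $a_i$, of which $m_+$ are positive and $m_-$ are negative. The neurons $w^i\in\mathbb R^d$ start as independent standard Gaussian vectors. With the hinge loss $f(s)=(1-s)_+$, let $\widehat F_k(w)$ be the average of $f(y\Phi(w,x))$ over the $n$ samples of task $k$, and let $F_k(w)$ be its population version. For $k=1,\dots,K$ in turn, the algorithm takes $T$ full-batch steps $w\leftarrow w-\eta\nabla\widehat F_k(w)$, with $f'(1)=0$. The weights after task $k$ are denoted by $w_k$. Train and test-time forgetting are
\[
\Ftr=\widehat F_k(w_K)-\widehat F_k(w_k),\qquad \Fts=F_k(w_K)-F_k(w_k).
\]

\subsubsection{XOR cluster Dataset}
All samples are independent. In task $k$, the label $y$ is uniform on $\{\pm1\}$ and
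\[
x\mid y\ \sim\ \tfrac12\mathcal N(\mu_y^k,\sigma^2I_d)+\tfrac12\mathcal N(-\mu_y^k,\sigma^2I_d).
\]
The $2K$ means are mutually orthogonal and, as in the proofs of \cite{TGM}, have norm $1/\sqrt d$. Put $u_y^k=\sqrt d\,\mu_y^k$ and $\rho=\sigma\sqrt d$. The scaling in \cite{TGM} is $\rho=\Theta(\log^{-c}d)$ and $K=\mathrm{polylog}(d)$. We keep $\rho$ and $K$ as free parameters.

\subsubsection{A decomposition of the Margin}
Since $\Phi$ is even in $x$, we may take $z:=\sqrt d\,x=u_y^k+\rho\xi$ with $\xi\sim\mathcal N(0,I_d)$. Let
\[
V=(2d\sqrt m)^{-1/2}[w^1,\dots,w^m],\qquad \sa=\mathrm{diag}(a_i),\qquad Q=V\sa V^\top .
\]
Then $\Phi=z^\top Qz$, and with $u=u_y^k$,
\begin{equation}\label{eq:margin}
y\Phi(w,x)=\underbrace{y\,u^\top Qu}_{\text{signal }q_y^k}+\ y\underbrace{\rho^2\tr Q}_{\text{offset }b}+\underbrace{y\big(2\rho\,\xi^\top Qu+\rho^2(\xi^\top Q\xi-\tr Q)\big)}_{\text{fluctuation }\Ec}.
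\end{equation}
We call $g_y^k=q_y^k+yb$ the mean margin. We will show that later tasks hardly change $q_y^k$, that $b$ is small at the end of every task, and that $\Ec$ is small on average over both training and test data.

\subsection{Train and test-time forgetting bounds}
Below, $C_1<C_0$ and $d_0$ are sufficiently large absolute constants, and $\delta\in(0,\frac12)$. Define
\[
L=\log\frac{dnKT}{\delta},\qquad \Lambda=L\,(K/\delta)^{1/m},\qquad N=d\min\{\sqrt m,d\}.
\]
Note that $\Lambda\le3L$ when $m\ge\log(K/\delta)$. Call the network \emph{moderately wide} if $\min\{\sqrt m,d\}\ge K^2\Lambda^{C_0}$, and set
\[
\eps=\begin{cases}\rho\sqrt K&\text{if the network is moderately wide,}\\ \rho K&\text{otherwise.}\end{cases}
\]

\begin{assumption}\label{ass}
We have $d\ge d_0$, $m\ge2$, and:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item (signs) $m_\pm\ge m/4$ and $|m_+-m_-|\le\sqrt{mL}$;
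\item (noise) $\rho\ge d^{-1/2}$ and $\eps\le\Lambda^{-C_0}$;
\item (training) $\eta\le\rho^2d$ and $n\ge\max\{N,\eta T\}$.
\end{enumerate}
\end{assumption}
Alternating signs satisfy (i) for every $m\ge2$, and random signs satisfy it with high probability for large $m$. Every step size $\eta\le1$ is allowed. All proofs are in the appendix.

\begin{theorem}[Forgetting at every width]\label{thm:main}
Under Assumption~\ref{ass}, with probability at least $1-\delta$, for all $k\in[K]$,
\[
|\Ftr|+|\Fts|+|F_k(w_K)-\widehat F_k(w_K)|\ \le\ \Lambda^{C_1}\eps .
\]
\end{theorem}

Small forgetting is of use only if the tasks are also learned. The next theorem says when they are.

\begin{theorem}[Train and test error in continual learning]\label{thm:loss}
On the event of Theorem~\ref{thm:main}, the following hold for all $k\in[K]$.
\begin{enumerate}[label=(\alph*)]
\item If $\eta T\ge C_1NL$, then $\widehat F_k(w_K)+F_k(w_K)\le\Lambda^{C_1}\eps$. The test misclassification error of $w_K$ on task $k$ is then at most $2\exp(-1/(\Lambda^{C_1}\eps))$.
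\item If $m\ge\rho^{-4}$, then both $\widehat F_k(w_K)$ and $F_k(w_K)$ are within $\Lambda^{C_1}\eps$ of $(1-\Psi)_+$, where
\[
\Psi=\frac{\sqrt m}{2d}\,\sinh\Big(\frac{\eta T}{d\sqrt m}\Big).
\]
\end{enumerate}
\end{theorem}

As $m\to\infty$ we have $\Psi\to\eta T/(2d^2)$, which recovers the horizon $\eta T=\Theta(d^2)$ of \cite{TGM}. For $m\ll d^2$ the growth is exponential, and a task is learned at $\eta T\approx d\sqrt m\log(4d/\sqrt m)$. By then the weights have grown along the cluster means by a factor of about $\sqrt d/m^{1/4}$ (Lemma~\ref{lem:signal}), so the network is far from its linearization.

\begin{remark}[Comparison with \cite{TGM}]
Let $K\le\log^{c'}d$, $\rho=\log^{-c}d$, $\delta=1/\log d$ and $n,T\le\mathrm{poly}(d)$. If $c$ is large enough in terms of $c'$, then (ii) holds and $\Lambda^{C_1}\eps=1/\mathrm{polylog}(d)$ at every width. For $m\ge\log d$ one may take $\delta=1/\mathrm{poly}(d)$. The following choices then give vanishing forgetting and vanishing loss on all tasks.
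\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lccc}
\hline
& width $m$ & samples $n$ & horizon $\eta T$\\ \hline
\cite{TGM} & $\widetilde\Omega(d^8K^4)$ & $\widetilde\Theta(d^2K)$ & $\Theta(d^2)$\\
Theorems \ref{thm:main}--\ref{thm:loss} & any $m\ge2$ & $\widetilde\Theta(d\min\{\sqrt m,d\})$ & $\widetilde\Theta(d\min\{\sqrt m,d\})$\\
in particular & $2$ & $\widetilde\Theta(d)$ & $\widetilde\Theta(d)$\\ \hline
\end{tabular}
\end{center}
In the last row, $\eta=\rho^2d$ gives $T=\mathrm{polylog}(d)$. Theorem~\ref{thm:main} also covers the horizon and sample size of the first row, for every $m\ge2$. Indeed, when $\eta T=\Theta(d^2)$, the condition $n\ge\max\{N,\eta T\}$ holds as soon as the first term of \eqref{eq:old} is $o(1)$. Small noise is needed in \eqref{eq:old} as well, where the unspecified polylogarithm must dominate $\sqrt K$ and the hidden factors. We have not optimized the powers of the logarithm and claim no improvement in them.
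\end{remark}

The proof of \eqref{eq:old} stays on the linear part of the hinge loss. In that range we obtain a faster rate.

\begin{theorem}[Improved rate under early stopping]\label{thm:early}
Suppose in addition that the network is moderately wide, $m\ge\rho^{-4}$, and $\Psi\le1-\Lambda^{C_1}\eps$. On the event of Theorem~\ref{thm:main}, for all $k\in[K]$,
\[
|\Ftr|\le\Lambda^{C_1}\eps\,\Big(\sqrt{\frac{Kd}{n}}+\frac Nn\Big).
\]
\end{theorem}

With the $\widetilde\Theta(d^2K)$ samples used in \cite{TGM}, a network of polylogarithmic width therefore forgets only $\widetilde O(d^{-1/2})$, compared with $1/\mathrm{polylog}(d)$ in \eqref{eq:old}. Since $\Psi=1-o(1)$ is allowed, all losses can vanish at the same time.

\subsection{Necessary conditions}
One neuron cannot solve an XOR task, because its output has constant sign. The next result shows that $\widetilde O(d)$ samples are optimal when $\rho=1/\mathrm{polylog}(d)$, and that some condition tying $K$ to $\rho$ is unavoidable.

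\begin{proposition}[Limits on samples and tasks]\label{prop:lower}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Let $K\le d/4$, and let $(u_y^k)$ be a uniformly random orthonormal family. Any learner that is given all $K$ training sets has expected test error at least $\frac12-\sqrt{2n/(\rho^4d)}$ on each task.
\item If a quadratic network of any width has $\frac1K\sum_kF_k(w)\le\frac12$, then $K\lesssim\rho^{-4}$.
\end{enumerate}
\end{proposition}

\section{Conclusions and Future Work}
On orthogonal XOR clusters, plain gradient descent learns continually at every width, and narrow networks do so with a nearly optimal number of samples. Several questions remain. Our guarantees reach about $\rho^{-2}$ tasks, while Proposition~\ref{prop:lower} only excludes more than $\rho^{-4}$. We also require $\eta T\le n$, and we do not know whether training each task indefinitely is harmless. Finally, the proof uses the quadratic activation and the orthogonality of the means. It would be interesting to learn how much overlap between tasks a narrow network can tolerate.

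\clearpage
\appendix
\section*{Appendix}

\section{Gradient Updates and Gaussian Estimates}
\subsection{Conventions}
We write $X\preceq Y$, or $X=O^*(Y)$, if $|X|\le\Lambda^CY$ for an absolute constant $C$ that does not depend on $C_0$ or $C_1$. Only finitely many such exponents occur. We choose $C_1$ large compared with all of them, then $C_0$ large compared with $C_1$, and then $d_0$ large. In particular, every $O^*(\eps)$ quantity is at most $1/L$.

Let $\tau=1$ if the network is moderately wide and $\tau=\sqrt K$ otherwise, so that $\eps=\rho\tau\sqrt K$. Set
\begin{gather*}
R=\min\{\sqrt m,d\},\qquad \kappa^2=\frac{\sqrt m}{R},\qquad \beta=\frac{\sqrt m}{4d},\qquad \bar\lambda=\sqrt{\frac dR}=\frac{\kappa}{2\sqrt\beta},\\
h=\frac{\eta}{d\sqrt m},\qquad \gamma=\kappa^2h=\frac\eta N,\qquad \Gamma=\rho^4R,\qquad \nu=\frac Nn,\qquad \omega=\frac{d+\rho^2N}{n}.
\end{gather*}
Thus $\kappa^2=\max\{1,4\beta\}$. We use the following consequences of Assumption~\ref{ass} throughout:
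\begin{gather*}
K\rho^2\le\eps^2,\qquad K\le\eps^2d,\qquad \sqrt{K/R}\le\tau,\qquad h\le\gamma\le\rho^2,\qquad \gamma\Gamma\le\rho^6,\\
\Gamma\le\rho^4\sqrt n,\qquad d/n\le\nu\le1,\qquad \omega\le2\nu,\qquad \gamma T\nu\le1 .
\end{gather*}

For $a=\pm1$, let $V_a$ consist of the columns of $V$ with $a_i=a$. Put $M_a=V_aV_a^\top$ and $S=M_++M_-$, so that $Q=M_+-M_-$. The superscript ``in'' refers to the random initialization, and $D=V-\Vin$. Within a task we drop the index $k$. Then $V_t$ is the iterate after $t$ steps of that task, $V_0$ is its starting point, and $\Pi$ is the projection onto $\{u_+,u_-\}^\perp$. The fluctuation in \eqref{eq:margin} at sample $j$ is $\Ec_j(V)$.

\subsection{The gradient update}
For a set $J$ of samples of one task, let
\[
p_J=\frac{|J|}n,\qquad \zeta_J=\frac1n\sum_{j\in J}\xi_j,\qquad \Sigma_J=\frac1n\sum_{j\in J}\xi_j\xi_j^\top,\qquad \hat p_J=\frac{\tr\Sigma_J}{d}.
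\]
A sample of the current task is \emph{active} if its margin is less than $1$. We write $p_y,\zeta_y,\Sigma_y,\hat p_y$ when $J$ is the set of active samples of class $y$, and we put $\tilde p=p_++p_-+\nu$. We write $\pi_y,\hat\pi_y$ for $p_J,\hat p_J$ when $J$ is the whole class. One step of gradient descent is exactly
\begin{equation}\label{eq:gd}
V\leftarrow V+hGV\sa,\qquad G=\frac1n\sum_{j\text{ active}}y_jz_jz_j^\top=\bar G+\sum_yy\big[\rho(u_y\zeta_y^\top+\zeta_yu_y^\top)+\rho^2\Sigma_y\big],
\end{equation}
where $\bar G=\sum_yy\,p_yu_yu_y^\top$. Consequently
\begin{equation}\label{eq:QS}
Q\leftarrow Q+h(GS+SG)+h^2GQG,\qquad S\leftarrow S+h(GQ+QG)+h^2GSG .
\end{equation}
We split $GV=\rho^2(p_+-p_-)\Vin+Y+Z$, with
\[
Y=\sum_yy\,u_y(p_yu_y+\rho\zeta_y)^\top V,\qquad
Z=\sum_yy\big[\rho\,\zeta_yu_y^\top V+\rho^2(\Sigma_y-p_yI)\Vin+\rho^2\Sigma_yD\big].
\]
Summing over all past steps of all tasks gives
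\begin{equation}\label{eq:D}
D=\theta\Vin\sa+\Ds+\Dn,\qquad \theta=\rho^2h\sum(p_+-p_-),\quad \Ds=h\sum Y\sa,\quad \Dn=h\sum Z\sa .
\end{equation}
Finally, let $G^{\rm all}=\frac1n\sum_{j=1}^ny_jz_jz_j^\top$ and $G^{(j)}=G^{\rm all}-y_jz_jz_j^\top/n$. For all $t\le T$, define
\[
P_{a,t}=(I+ahG^{\rm all})^t,\qquad P^{(j)}_{a,t}=(I+ahG^{(j)})^t,\qquad V^{(j)}_{a,t}=P^{(j)}_{a,t}V_{a,0}.
\]

\subsection{The good event}
We use the following standard facts \cite{Vershynin}. Let $\xi$ be a standard Gaussian vector, $\Xi$ a $d\times r$ standard Gaussian matrix, $X$ a fixed matrix, and $s\ge1$. Each of the bounds
\begin{gather*}
|\xi^\top X\xi-\tr X|\lesssim s\|X\|_F\quad\text{(Hanson--Wright)},\qquad \|X^\top\xi\|\lesssim\sqrt s\,\|X\|_F,\\
\|\Xi\|\le\sqrt d+\sqrt r+\sqrt{2s},\qquad \|\Xi\Xi^\top-rI\|\lesssim\sqrt{r(d+s)}+d+s
\end{gather*}
fails with probability at most $2e^{-s}$. We also use the Maurey--Pisier inequality \cite{Pisier}: a locally Lipschitz function $\phi$ of a standard Gaussian vector satisfies $\|\phi-\E\phi\|_{L^q}\lesssim\sqrt q\,\big\|\|\nabla\phi\|\big\|_{L^q}$ for $q\ge2$.

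\begin{lemma}\label{lem:event}
With probability at least $1-\delta$, the following hold for all tasks, all $a,y\in\{\pm1\}$, all $j\in[n]$ and all $t\le T$.
\begin{enumerate}[label=\textup{(E\arabic*)}]
\item In a fixed orthonormal basis containing every $u_y^k$, all entries of $M_a^\ini-\beta I$ are $O(L/d)$. Also $\beta\preceq\|(\Vin_a)^\top u_y\|^2$.
\item We have $\|\xi_j\|^2/d=1+O^*(d^{-1/2})$ and $|\xi_j^\top(M_a^\ini-\beta I)\xi_j|\preceq1$. Both $\pi_y$ and $\hat\pi_y$ lie within $\iota$ of $\frac12$, where $\iota\preceq n^{-1/2}$. If $J$ is a whole class, then $\|\zeta_J\|+\|\Sigma_J-p_JI\|\preceq\sqrt{d/n}$.
\item For every $J\subseteq[n]$,
\[
\|\zeta_J\|+\|\Sigma_J\|\preceq p_J+d/n,\qquad \|(\Sigma_J-p_JI)\Vin\|_F\preceq\kappa\,(p_J+\sqrt{p_J\nu}).
\]
\item At the start of the task, $\|X^\top u_y\|\preceq\|X\|_F/\sqrt d$ for $X=\Dn$ and for $X=M_a-\beta I$. Moreover, $v=\Pi P_{a,t}u_y$ satisfies $\|V_0^\top v\|\preceq\|V_0\|_F\|v\|/\sqrt d$.
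\item We have $|\Ec_j(V_t^{(j)})|\preceq\rho\|Q(V_t^{(j)})\|_F$, and $\|X^\top\xi_j\|\preceq\|X\|_F$ for $X=P^{(j)}_{a,t}$ and for $X=V^{(j)}_t$.
\end{enumerate}
\end{lemma}

Observe that (E1) implies
\begin{equation}\label{eq:init}
\|M_a^\ini-\beta I\|_F+|\tr(M_a^\ini-\beta I)|\lesssim L,\qquad \|\Vin\|^2\lesssim L\kappa^2,\qquad \|\Vin\|_F^2\lesssim L\sqrt m .
\end{equation}

\begin{proof}
Unless stated otherwise, we apply the facts above with $s=10L$ and take a union bound.

(E1) Each entry of $M_a^\ini$ is a Gaussian quadratic form whose matrix has Frobenius norm at most $1/d$. Off-diagonal entries are centered, and diagonal entries have mean $m_a/(2d\sqrt m)=\beta+O(\sqrt L/d)$. This gives the first claim. For the second, use $\Pr(\chi^2_r\le cr)\le(ec)^{r/2}$ with $r=m_a\ge m/4$ and $ec=(\delta/(8K))^{8/m}$. The $4K$ resulting failure events have total probability at most $\delta/2$.

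(E2) Apply Hoeffding's inequality to the labels. Then apply the facts above conditionally on the labels and on $\Vin$, using \eqref{eq:init}.

(E3) There are at most $e^{rL}$ sets of size $r\ge1$, so a failure probability of $O(e^{-10rL})$ per set suffices. Let $\Xi$ have the columns $\xi_j$, $j\in J$. The first claim follows from $\|\Sigma_J\|=\|\Xi\|^2/n$ and $\|\zeta_J\|^2\le p_J\|\Sigma_J\|$. For the second, condition on $\Vin$ and let $\phi(\Xi)=\|(\Xi\Xi^\top-rI)\Vin\|_F$. Then $\E\phi^2=r(d+1)\|\Vin\|_F^2$ and $\|\nabla\phi\|\le2\|\Xi\|\|\Vin\|$. The Maurey--Pisier inequality with $q=10rL$ and Markov's inequality give
\[
\phi\preceq\sqrt{rd}\,m^{1/4}+\kappa\sqrt r(\sqrt d+\sqrt r).
\]
Divide by $n$ and use $d\sqrt m=\kappa^2N$.

(E4) If $v$ is uniform on the unit sphere of a subspace of dimension at least $d/2$, then $\|X^\top v\|\preceq\|X\|_F/\sqrt d$ except with probability $O(e^{-10L})$. This follows by writing $v$ as a normalized Gaussian vector.

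Let $O$ be an orthogonal map fixing the means of all earlier tasks. Applying $O$ to $\Vin$ and to the earlier data preserves their joint law and all margins. It sends $\Dn$ to $O\Dn$ and $M_a$ to $OM_aO^\top$. Hence $(\|X^\top u_y\|,\|X\|_F)$ has the same law as $(\|X^\top O^\top u_y\|,\|X\|_F)$ for an independent Haar-distributed $O$, and the first claim follows. Next, $\Pi P_{a,t}u_y$ depends only on the current data, so it is independent of $V_0$. Its law is invariant under rotations of $\{u_+,u_-\}^\perp$. This gives the second claim.

(E5) The matrices $P^{(j)}_{a,t}$ and $V_t^{(j)}$ are independent of $\xi_j$.
\end{proof}

Until Appendix~\ref{app:lower} we work on this event, and the analysis of the trajectory is deterministic.

\begin{lemma}[Fluctuations]\label{lem:fluct}
Let $V$ be any matrix with $\|D\|_F\le L^2\sqrt K/\kappa$ and $\|V\|\le L^3\kappa\tau$. Then $\|M_a-\beta I\|_F+\|Q\|_F\preceq\eps/\rho$. For every task and every $J\subseteq[n]$,
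\[
\frac1n\sum_{j\in J}|\Ec_j(V)|\preceq\eps\,(p_J+\omega).
\]
For a fresh sample of any task, $\Ec$ has sub-exponential norm $O^*(\eps)$.
\end{lemma}
\begin{proof}
The first claim follows from \eqref{eq:init} and $M_a-M_a^\ini=V_aD_a^\top+D_a(\Vin_a)^\top$. The last claim then follows from Hanson--Wright.

For the second claim, split $J$ into four parts by the label and the sign of $\Ec_j$. On one such part, again called $J$, the sum equals
\[
\big|2\rho\,\zeta_J^\top Qu_y+\rho^2\langle\Sigma_J-p_JI,Q\rangle\big|.
\]
The first term is $O^*(\eps(p_J+d/n))$. Expand $Q=Q^\ini+\Vin\sa D^\top+D\sa(\Vin)^\top+D\sa D^\top$. By (E2), (E3) and \eqref{eq:init},
\[
|\langle\Sigma_J-p_JI,Q\rangle|\preceq p_J+\sqrt K(p_J+\sqrt{p_J\nu})+K(p_J+d/n).
\]
Multiply by $\rho^2$, and use $\rho\sqrt K\le\eps$ and $\rho\sqrt{p_J\nu}\le p_J+\rho^2\nu$.
\end{proof}

\section{Dynamics of Gradient Descent for XOR cluster data}
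We measure the progress on class $y$ within a task by
\[
A_y(t)=\gamma\sum_{s<t}\hat p_y(s).
\]
We will approximate the offset by a variable $B$ that starts at $0$, is carried over from one task to the next, and satisfies, within a task,
\[
B_t=B_0+\Gamma\,(A_+(t)-A_-(t)).
\]
We will approximate the signal $q_y$ by $\psi_y(A_y)$, where
\[
\psi_y(A)=2\beta_y\sinh(2A/\kappa^2),\qquad
\beta_y=\begin{cases}\beta&\text{if }R\ge\rho^{-2},\\ \|(\Vin_y)^\top u_y\|^2&\text{otherwise.}\end{cases}
\]
By (E1), $\beta\preceq\beta_y\preceq\beta$ and $\beta_y\le\kappa^2/2$. If $\kappa>1$, then $R=d$ and $\beta_y=\kappa^2/4$. Since $\psi_y'=2\kappa^{-2}(4\beta_y^2+\psi_y^2)^{1/2}$, we have for $A\ge0$:
\begin{equation}\label{eq:psi}
\psi_y'\le9\ \text{ if }\psi_y\le4;\qquad \psi_y'\ge1\ \text{ if }\psi_y\ge\tfrac12;\qquad
A\lesssim L\ \text{ and }\ e^{A/\kappa^2}\preceq\bar\lambda\ \text{ if }\psi_y(A)\le3 .
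\end{equation}
Define $A_y^*$ by $\psi_y(A_y^*)=1$. Then $\frac19\le A_y^*\lesssim L$.

Order the times $(k,t)$, $0\le t\le T$, lexicographically. We prove by induction that the following hold at all times.
\begin{enumerate}[label=(H\arabic*),itemsep=0pt]
\item $\psi_y(A_y(t))\le2$, $|B_t|\le4$, and $|B_0|\le\frac18$.
\item $\|V_t^\top u_y\|\le3\kappa$ and $|g_y|\le7$ for both classes of the current task.
\item $\|D\|_F\le L^2\sqrt K/\kappa$.
\item $\|M_a\|\le L^2\kappa^2$ if the network is moderately wide.
\end{enumerate}
They hold at time $(1,0)$ by (E1). Assume that they hold up to some time, called the \emph{present}. Unless stated otherwise, the lemmas of this section apply at all times up to and including the next one.

Up to the present, (H3) and (H4) give $\|V\|\le L^3\kappa\tau$, so Lemma~\ref{lem:fluct} applies. One step changes $A_y$ by at most $\gamma$ and $B$ by at most $\gamma\Gamma$. At the next time we therefore still have $\psi_y(A_y)\le3$ and $|B|\le5$. By \eqref{eq:psi}, (E2) and $\gamma T\nu\le1$, the steps of any one task satisfy
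\begin{equation}\label{eq:mass}
h\sum\tilde p\lesssim L/\kappa^2 .
\end{equation}
Also, by \eqref{eq:gd} and (E3),
\begin{equation}\label{eq:Gnorm}
\|G-\bar G\|+\|\Pi G\|\preceq\rho\tilde p,\qquad \|\Pi G\Pi\|\preceq\rho^2\tilde p .
\end{equation}

\subsection{Distance from initialization and the offset}
\begin{lemma}\label{lem:disp}
We have
\[
|\theta|\preceq\eps^2/\kappa^2,\qquad \|\Dn\|_F\preceq K\rho/\kappa,\qquad \|D\|_F\lesssim L\sqrt K/\kappa,\qquad |b-B|\preceq\eps^2 .
\]
In particular, \textup{(H3)} holds at the next time.
\end{lemma}
\begin{proof}
By (H2), (H3) and (E3),
\[
\|Y\|_F\le3\kappa\tilde p+O^*(\rho\tau\kappa\tilde p)\le4\kappa\tilde p,\qquad
\|Z\|_F\preceq\tilde p\,(\rho\kappa+\rho^2\kappa+\rho^2\sqrt K/\kappa)\preceq\rho\kappa\tilde p .
\]
The bounds on $\theta$ and $\Dn$ now follow from \eqref{eq:mass}. In particular $\|\Dn\|_F\le\sqrt K/\kappa$. Each task contributes to $\Ds$ a matrix of Frobenius norm $O(L/\kappa)$ whose columns lie in the span of its two means. These spans are orthogonal, so $\|\Ds\|_F\lesssim L\sqrt K/\kappa$.

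For the remaining term of \eqref{eq:D}, note that $|\theta|m^{1/4}=\kappa^{-1}\sqrt\Gamma\,|\gamma\sum(p_+-p_-)|$. By (E2), the sum $\gamma\sum(p_+-p_-)$ equals $B/\Gamma+O^*(K/\sqrt d)$. We have $|B|\le5$ and $|B|/\Gamma\lesssim KL$, and hence $|B|/\sqrt\Gamma\lesssim\sqrt{KL}$. Also $\sqrt\Gamma K/\sqrt d\le\eps^2$. With \eqref{eq:init}, this gives $\|\theta\Vin\|_F\lesssim L\sqrt K/\kappa$, and the bound on $D$ follows.

We turn to the offset. The $h^2$ terms in \eqref{eq:QS} have trace at most
\[
h^2\|GV\|_F^2\preceq h\gamma(\Gamma+1)\tilde p^2\preceq h\tilde p
\]
in absolute value. By (H2) and Lemma~\ref{lem:fluct}, $\langle G,Q\rangle=\sum_yp_yg_y+O^*(\eps\tilde p)=O^*(\tilde p)$. Summing the update of $S$ therefore gives $|\tr(S-S^\ini)|\preceq K$. Expand $S-S^\ini$ in terms of $D$ as in Lemma~\ref{lem:fluct}. Then (E2) and (E3) yield
\[
\langle\Sigma_y,S\rangle=\langle\Sigma_y,S^\ini\rangle+p_y\tr(S-S^\ini)+\langle\Sigma_y-p_yI,S-S^\ini\rangle=2\beta d\,\hat p_y+O^*(K\tilde p).
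\]
The other terms of $\langle G,S\rangle$ are, up to sign, $p_y\|V^\top u_y\|^2$ and $2\rho\,\zeta_y^\top VV^\top u_y$. Both are $O^*(\kappa^2\tilde p)$. Thus
\[
\langle G,S\rangle=\tfrac12\rho^2\sqrt m\,(\hat p_+-\hat p_-)+O^*(\kappa^2\tilde p).
\]
By \eqref{eq:QS}, one step changes $b$ by $\gamma\Gamma(\hat p_+-\hat p_-)+O^*(\rho^2\gamma\tilde p)$. The first term is the change in $B$. The errors sum to $O^*(K\rho^2)$, and $|b^\ini|\preceq\rho^2$.
\end{proof}

\subsection{The linear part of the loss}
Let $t_1$ be the first time in the task at which some sample is inactive, with $t_1=\infty$ if there is none. For $t\le t_1$ we have $V_{a,t}=P_{a,t}V_{a,0}$ and $A_y(t)=\gamma t\hat\pi_y$, and so $\gamma t\lesssim L$.

\begin{lemma}\label{lem:loo}
For $t\le t_1$, up to the present, $|B_t-B_0|\preceq\rho^4$ and $\max_j|\Ec_j(V_t)|\preceq\eps$.
\end{lemma}
\begin{proof}
First, $|B_t-B_0|\le2\iota\Gamma\gamma t\preceq\rho^4$.

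Fix $j$. We have $\|z_j\|\le3\rho\sqrt d$, so $\|G^{(j)}-\bar G\|\preceq\rho$, where $\bar G$ is formed with $p_y=\pi_y$. By Weyl's inequality, the eigenvalues of $I+ahG^{(j)}$ are positive, the largest is at most $1+h\pi_a+O^*(h\rho)$, and the others are at most $1+O^*(h\rho)$. By \eqref{eq:psi}, it follows that $\|P^{(j)}_{a,s}\|_F\preceq\bar\lambda+\sqrt d\preceq\sqrt d$ for $s\le t$. Then (E5) gives $\|P^{(j)}_{a,s}z_j\|\preceq\sqrt d$.

Put $\Delta=\max_{s\le t}\|V_s-V_s^{(j)}\|_F$ and $W=\max_{s\le t}\|V_s^\top z_j\|$. The identity
\[
V_{a,s}-V^{(j)}_{a,s}=\frac{ahy_j}{n}\sum_{i<s}P^{(j)}_{a,s-1-i}\,z_jz_j^\top V_{a,i}
\]
shows that $\Delta\preceq\sqrt d\,W/(n\kappa^2)$. Let $W_0=\kappa+\rho m^{1/4}$. By (H3) and \eqref{eq:init}, $\rho\|V_s\|_F\preceq W_0$. Hence (H2) and (E5) give
\[
W\preceq W_0+\rho\sqrt d\,\Delta\preceq W_0+\rho W .
\]
The last term can be absorbed, so $W\preceq W_0$ and $\Delta\le\rho\sqrt d\,\Delta\preceq W_0$.

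The quantities $z_j^\top Qz_j$, $u_{y_j}^\top Qu_{y_j}$, $\rho^2\tr Q$ and $\rho Q$ are quadratic in $V$. When $V_t$ is replaced by $V_t^{(j)}$, each of them (the last in Frobenius norm) changes by at most
\[
O^*(\rho\sqrt d\,\Delta\,W_0)=O^*\Big(\frac{\rho\,d\,W_0^2}{n\kappa^2}\Big)=O^*(\rho\omega)=O^*(\rho).
\]
Since $y_j\Ec_j=z_j^\top Qz_j-u_{y_j}^\top Qu_{y_j}-\rho^2\tr Q$, (E5) and Lemma~\ref{lem:fluct} give $|\Ec_j(V_t)|\preceq\rho+\rho\|Q(V_t)\|_F\preceq\eps$.
\end{proof}

\subsection{Growth of the signal}
Fix $a$ and $y$. Let $r(t)=V_{a,t}^\top u_y$ and $r^\ini=(\Vin_a)^\top u_y$. By \eqref{eq:gd},
\begin{equation}\label{eq:row}
r(t+1)=(1+ayhp_y)\,r(t)+ah\,V_{a,t}^\top(G-\bar G)u_y .
\end{equation}
Let $\lambda(t)=\prod_{s<t}(1+ayhp_y(s))$. By (E2), \eqref{eq:psi} and \eqref{eq:mass},
\begin{equation}\label{eq:lambda}
\lambda(t)=\exp\big(\kappa^{-2}(ayA_y(t)+O^*(\rho))\big)\preceq\bar\lambda .
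\end{equation}

\begin{lemma}\label{lem:signal}
We have
\begin{gather}
\|r(t)-\lambda(t)r(0)\|\preceq\rho\tau/\kappa,\label{eq:rowerr}\\
\|r(t)\|^2=\beta_y\,e^{2ayA_y(t)/\kappa^2}+O^*(\eps).\label{eq:rownorm}
\end{gather}
Consequently $\|V_t^\top u_y\|\le3\kappa$, and
\begin{equation}\label{eq:ghat}
g_y=\hat g_y+O^*(\eps),\qquad\text{where }\hat g_y(t):=\psi_y(A_y(t))+yB_t .
\end{equation}
\end{lemma}
\begin{proof}
\emph{Start of the task.} At $t=0$, the columns of $\Ds$ are orthogonal to $u_y$. By \eqref{eq:D}, Lemma~\ref{lem:disp} and (E4),
\begin{equation}\label{eq:start}
\bar\lambda\,\|r(0)-r^\ini\|\preceq\bar\lambda\Big(\frac{\eps^2\sqrt\beta}{\kappa^2}+\frac{K\rho}{\kappa\sqrt d}\Big)\le\frac{\eps^2}{\kappa}+\frac{K\rho}{\kappa\sqrt R}\preceq\frac\eps\kappa .
\end{equation}
In particular $\|r(0)\|\preceq\sqrt\beta$.

\emph{Reduction to \eqref{eq:rowerr}.} Suppose that \eqref{eq:rowerr} holds at time $t$ for all $a,y$. Since $\lambda(t)\|r^\ini\|\preceq\kappa$, it combines with \eqref{eq:lambda} and \eqref{eq:start} to give \eqref{eq:rownorm} with $\|r^\ini\|^2$ in place of $\beta_y$. These two numbers differ by $O(L/d)$. For $a=-y$, the replacement therefore costs $O(L/d)$. For $a=y$, it costs nothing if $R<\rho^{-2}$, and $O^*(\bar\lambda^2/d)=O^*(\rho^2)$ otherwise. This proves \eqref{eq:rownorm}.

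Adding the cases $a=\pm y$ gives $\|V_t^\top u_y\|^2\le\psi_y(A_y)+2\beta_y+1\le9\kappa^2$. Subtracting them gives $q_y=\psi_y(A_y)+O^*(\eps)$, and \eqref{eq:ghat} follows from Lemma~\ref{lem:disp}.

\emph{Proof of \eqref{eq:rowerr} for $t\le t_1$.} Write $P_{a,t}u_y=\lambda(t)u_y+v$. Since $\|I+ah\bar G\|=1+h\pi_a$,
\[
\|v\|\le\|P_{a,t}-(I+ah\bar G)^t\|\le(1+h\pi_a)^t\big(e^{ht\|G^{\rm all}-\bar G\|}-1\big)\preceq\bar\lambda\rho/\kappa^2 .
\]
Use $\|r(0)\|\preceq\sqrt\beta$ on the part of $v$ in the span of $u_\pm$, and (E4) on $\Pi v=\Pi P_{a,t}u_y$. We have $\|V_0\|_F/\sqrt d\preceq(m^{1/4}+\sqrt K)/\sqrt d\preceq\tau\sqrt\beta$. Therefore $\|V_{a,0}^\top v\|\preceq\tau\sqrt\beta\,\|v\|\preceq\rho\tau/\kappa$.

\emph{Proof of \eqref{eq:rowerr} for $t>t_1$.} At time $t_1$, some sample, say of class $y'$, has margin at least $1$. Lemma~\ref{lem:loo}, the bound $|B_0|\le\frac18$, and \eqref{eq:ghat} at time $t_1$ imply $\psi_{y'}(A_{y'}(t_1))\ge\frac12$. Thus $e^{2A_{y'}(t_1)/\kappa^2}\ge\max\{1,1/(2\beta_{y'})\}$. Since $\bar\lambda^2=\max\{1,1/(4\beta)\}$ and $|A_+(t_1)-A_-(t_1)|\le1$, both classes satisfy $\bar\lambda\preceq e^{A_y(t_1)/\kappa^2}$.

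By \eqref{eq:lambda}, it follows that $\lambda(t)/\lambda(s)\preceq1$ for $t_1\le s\le t$. (For $a=-y$ this ratio is at most $1$.) Now unroll \eqref{eq:row} from $t_1$. The error at $t_1$ is $O^*(\rho\tau/\kappa)$. By \eqref{eq:mass} and \eqref{eq:Gnorm}, the forcing terms have total norm at most $h\sum\|V\|\|G-\bar G\|\preceq\rho\tau/\kappa$. Each is amplified by a factor $O^*(1)$, which proves \eqref{eq:rowerr}.
\end{proof}

\subsection{Effect on earlier tasks}
\begin{lemma}\label{lem:old}
After task $k$ has ended, $q_y^k$ stays within $O^*(\eps)$ of its value at $w_k$. Moreover, \textup{(H4)} holds at the next time.
\end{lemma}
\begin{proof}
Let $u=u_y^k$. It is orthogonal to the means of every later task.

\emph{Case I: the network is not moderately wide.} Here $K\rho=\eps$. Only task $k$ contributes to $(\Ds)^\top u$, so \eqref{eq:D} and Lemma~\ref{lem:disp} give $\|V^\top u\|\preceq\kappa$. During a later task, \eqref{eq:gd}, (E3) and (H2) give
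\[
\|V^\top Gu\|\preceq\tilde p\,(\rho\kappa+\rho^2\kappa\tau)\preceq\rho\kappa\tilde p .
\]
By \eqref{eq:mass}, $V^\top u$ moves by $O^*(K\rho/\kappa)$ in total. Hence $u^\top Qu$ moves by $O^*(K\rho)$.

\emph{Case II: the network is moderately wide.} Here $\tau=1$. Consider any one task. By \eqref{eq:mass} and \eqref{eq:Gnorm}, $\|\Pi(V_t-V_0)\|\preceq\rho/\kappa$. Together with \eqref{eq:rowerr}, this gives
\[
\Pi M_{a,t}u_y=\Pi V_{a,t}\,r(t)=\lambda(t)\,\Pi(M_{a,0}-\beta I)u_y+O^*(\rho).
\]
By (E4) and Lemma~\ref{lem:fluct}, the first term has norm $O^*(\bar\lambda\sqrt{K/d})=O^*(\sqrt{K/R})$. Since $R\ge K^2\Lambda^{C_0}$ and $\rho\le\Lambda^{-C_0}/\sqrt K$, we get
\begin{equation}\label{eq:offdiag}
\|\Pi M_{a,t}(I-\Pi)\|\le K^{-1/2}.
\end{equation}
One step sends $M_a$ to $(I+ahG)M_a(I+ahG)$. By \eqref{eq:Gnorm}, \eqref{eq:offdiag} and (H4), it changes $\Pi M_a\Pi$ by $O^*\big(h\tilde p\,(\rho K^{-1/2}+\rho^2\kappa^2)\big)$ in operator norm. Therefore
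\begin{equation}\label{eq:block}
\|\Pi(M_{a,t}-M_{a,0})\Pi\|\preceq\rho K^{-1/2}+\rho^2\preceq\eps/K .
\end{equation}
Summing \eqref{eq:block} over the tasks after $k$ proves the first claim.

For (H4), let $\ell=\|M_{a,t}\|$ and suppose that $\ell\ge36\kappa^2$. Write a top eigenvector as $v_1+v_2$, with $v_1$ in the span of $u_\pm$ and $v_2$ orthogonal to it. By Lemma~\ref{lem:signal}, the block of $M_{a,t}$ on that span has norm at most $18\kappa^2\le\ell/2$. The eigenvalue equation and \eqref{eq:offdiag} give
\[
\tfrac\ell2\|v_1\|\le K^{-1/2}\|v_2\|,\qquad \ell\|v_2\|\le K^{-1/2}\|v_1\|+\|\Pi M_{a,t}\Pi\|\,\|v_2\| .
\]
Hence $\ell\le\|\Pi M_{a,t}\Pi\|+1/K$. By \eqref{eq:block}, we always have $\|M_{a,t}\|\le\max\{36\kappa^2,\|M_{a,0}\|+2/K\}$. Iterating over at most $K$ tasks and using \eqref{eq:init} gives $\|M_a\|\lesssim L\kappa^2$.
\end{proof}

\subsection{Feedback from the hinge loss}
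Let $\alpha=\Lambda^{c_2}\eps$, where the absolute constant $c_2$ is large compared with all exponents used so far. Then $|g_y-\hat g_y|\le\alpha/2$, and $\gamma$, $\gamma\Gamma$ and $2\iota A_y^*$ are all at most $\alpha$. Up to the present,
\begin{equation}\label{eq:rule}
\hat g_y\ge1+\alpha\ \Longrightarrow\ \hat p_y\le\omega/L,\qquad\qquad
\hat g_y\le1-\alpha\ \Longrightarrow\ \hat p_y\ge\tfrac12-\iota-\omega/L .
\end{equation}
To see this, let $J$ be the active samples of class $y$ in the first case, and its inactive samples in the second. Every $j\in J$ has $|\Ec_j|\ge\alpha/2$. Lemma~\ref{lem:fluct} gives $\alpha p_J\preceq\eps(p_J+\omega)$, with an exponent independent of $c_2$. Thus $\hat p_J\le2p_J\le\omega/L$.

The total effect of these exceptions on $A_y$ during one task is at most
\[
x:=\gamma T\omega/L\le(R^{-1}+\rho^2)/L .
\]

\begin{lemma}\label{lem:feedback}
\leavevmode
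\begin{enumerate}[label=(\alph*)]
\item \textup{(H1)} holds at the next time, and $|B|\lesssim\alpha$ at the end of every completed task.
\item Let $R\ge\rho^{-2}$, so that $\psi_y=\psi$ and $A_y^*=A^*$ do not depend on the class or the task. Then
\[
|A_y(t)-\min\{\gamma t/2,A^*\}|\le12\alpha .
\]
If moreover $\gamma T/2\le A^*-14\alpha$, then no sample is inactive up to the present.
\item If $\gamma T\ge4A_y^*$, then $\psi_y(A_y(T))\ge1-O(\alpha)$ once the task is completed.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Case I: $R<\rho^{-2}$.} Here $\Gamma<\rho^2$, so $|B|\preceq K\rho^2$ and hence $|B|\le\alpha$ throughout. If $A_y\ge A_y^*+2\alpha$, then $\hat g_y\ge1+\alpha$ by \eqref{eq:psi}. By \eqref{eq:rule}, it follows that $A_y\le A_y^*+2\alpha+\gamma+x$, and so $\psi_y(A_y)\le2$. As long as $\psi_y(A_y)\le1-2\alpha$, \eqref{eq:rule} gives $\hat p_y\ge\frac14$. This proves (a) and (c).

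From now on $R\ge\rho^{-2}$. Then $x\le\rho^2$, and (c) will follow from (b).

\emph{A comparison estimate.} For a shift $\varsigma\in\mathbb R$, put $\tilde A_y=A_y+y\varsigma$ and $\Delta=\alpha+|\varsigma|+|B_0-2\Gamma\varsigma|$. We claim that if $\Delta\le3\alpha$, then
\begin{equation}\label{eq:track}
|A_y(t)-\min\{\gamma t/2,A^*\}|\le4\Delta .
\end{equation}
Note that $B=(B_0-2\Gamma\varsigma)+\Gamma(\tilde A_+-\tilde A_-)$.

For the upper bound, let $y$ maximize $\tilde A_y(s+1)$. Then $\tilde A_y(s)\ge\tilde A_{-y}(s)-\gamma$, so $yB_s\ge-\Delta$. If $\tilde A_y(s+1)\ge A^*+3\Delta$, then $A_y(s)\ge A^*+2\Delta$ and $\hat g_y(s)\ge1+\alpha$. In such a step, the maximum grows by at most $\gamma\omega/L$. Hence $A_y\le A^*+3\Delta+x+|\varsigma|\le A^*+4\Delta$ for both classes. We also always have $A_y(t)\le\gamma t(\frac12+\iota)$.

For the lower bound, let $y$ minimize $\tilde A_y(s+1)$. In the same way, $yB_s\le\Delta$. If $\tilde A_y(s+1)\le A^*-3\Delta$, then $\hat g_y(s)\le1-\alpha$, and the minimum grows by at least $\gamma(\frac12-\iota-\omega/L)$. The minimum never decreases, so
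\[
\min_y\tilde A_y(t)\ge\min\big\{A^*-3\Delta,\ \gamma t(\tfrac12-\iota)-x-|\varsigma|\big\}.
\]
Together with $2\iota A^*\le\alpha$, these bounds prove \eqref{eq:track}.

\emph{Case II: $R\ge\rho^{-2}$ and $\Gamma\le1/\alpha$.} Suppose that $B_s\ge\max\{B_0,\alpha\}$. Then $A_+\ge A_-$, so $\hat g_+-\hat g_-\ge2\alpha$. Thus $\hat g_+\ge1+\alpha$ or $\hat g_-\le1-\alpha$. In either case, \eqref{eq:rule} gives $\hat p_+-\hat p_-\le\omega/L+8\iota\hat p_-$. Summing from the last time that $B$ was at most $\max\{B_0,\alpha\}$, we find
\[
B_t-\max\{B_0,\alpha\}\le\Gamma\big(\gamma+x+8\iota A_-(t)\big)\le\frac{2\rho^2}{\alpha}+O^*(\rho^4)\le\frac\alpha K .
\]
The same argument applies to $-B$. Over at most $K$ tasks, we obtain $|B|\le2\alpha$ throughout. Now \eqref{eq:track} with $\varsigma=0$ gives the estimate in (b), and hence $\psi(A_y)\le2$. This proves (a) in Case II.

\emph{Case III: $\Gamma>1/\alpha$.} Take $\varsigma=B_0/(2\Gamma)$, so that $|\varsigma|\le\alpha$ and $\Delta\le2\alpha$. Again \eqref{eq:track} gives the estimate in (b) and $\psi(A_y)\le2$. By \eqref{eq:rule},
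\begin{equation}\label{eq:restore}
\hat g_y\ge1+\alpha\ \text{ and }\ \hat g_{-y}\le1-\alpha\quad\Longrightarrow\quad yB\text{ decreases by at least }\gamma\Gamma/4 .
\end{equation}
This applies whenever $yB\ge3$. Since one step changes $B$ by at most $\alpha$, we get $|B|\le4$. It remains to bound $B$ at the end of a task, which we do separately for short and long horizons.

\emph{Short horizons in Cases II and III.} Let $\gamma T/2\le A^*-14\alpha$. Then $\psi(A_y)\le1-2\alpha$ in every task. Suppose that some sample is inactive, and consider the first time in the whole run at which this happens. By Lemma~\ref{lem:loo}, $|B|\preceq K\rho^4$ up to that time, so $|B|\le\alpha$ and $\hat g_y\le1-\alpha$. By the same lemma and \eqref{eq:ghat}, every margin is then less than $1$, a contradiction. So all samples stay active and $|B|\le\alpha$. This completes (b).

\emph{Long horizons in Case III.} Let $\gamma T/2>A^*-14\alpha$, and consider the last $\lceil104\alpha/\gamma\rceil$ steps of a completed task. The task has this many steps because $A^*\ge\frac19$. By (b) and \eqref{eq:psi}, $|\psi(A_y)-1|\le C_2\alpha$ during these steps, for an absolute constant $C_2$. Thus \eqref{eq:restore} applies whenever $yB\ge(C_2+1)\alpha$.

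When these steps begin, $|B|=\Gamma|\tilde A_+-\tilde A_-|\le26\Gamma\alpha$. So $|B|$ falls below $(C_2+1)\alpha$ by the end of the task, and from then on it stays below $(C_2+2)\alpha$ until the task ends. This completes (a), including the condition $|B_0|\le\frac18$ for the next task.
\end{proof}

At the next time, (H1) holds by Lemma~\ref{lem:feedback}, (H2) by Lemma~\ref{lem:signal} and (H1), (H3) by Lemma~\ref{lem:disp}, and (H4) by Lemma~\ref{lem:old}. The induction is complete, and all lemmas of this section hold for the entire run.

\section{Loss and Forgetting: Proofs of Theorems \ref{thm:main}, \ref{thm:loss} and \ref{thm:early}}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas \ref{lem:disp} and \ref{lem:feedback}(a), $|b|\preceq\eps$ at each of $w_1,\dots,w_K$. Let $\psi_y^k\in[0,2]$ be the value of $\psi_y(A_y(T))$ in task $k$. Lemmas \ref{lem:signal} and \ref{lem:old} give
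\begin{equation}\label{eq:final}
g_y^k(w_l)=\psi_y^k+O^*(\eps)\qquad\text{for all }l\ge k .
\end{equation}
The loss $f$ is $1$-Lipschitz, and $\pi_y=\frac12+O^*(\eps)$. By \eqref{eq:margin} and Lemma~\ref{lem:fluct}, both $\widehat F_k(w_l)$ and $F_k(w_l)$ therefore equal
\begin{equation}\label{eq:finalloss}
\tfrac12\big(f(\psi_+^k)+f(\psi_-^k)\big)+O^*(\eps).
\end{equation}
The main term does not depend on $l$, which proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:loss}]
(a) Here $\gamma T\ge C_1L\ge4A_y^*$, so $\psi_y^k\ge1-O^*(\eps)$ by Lemma~\ref{lem:feedback}(c). The loss bound follows from \eqref{eq:finalloss}. By \eqref{eq:final}, a test point is misclassified only if $|\Ec|\ge\frac12$. The sub-exponential bound in Lemma~\ref{lem:fluct} gives the stated probability.

(b) Here $R\ge\rho^{-2}$ and $\psi(\gamma T/2)=\Psi$. Lemma~\ref{lem:feedback}(b) and \eqref{eq:psi} give $\psi_y^k=\min\{\Psi,1\}+O^*(\eps)$. Now apply \eqref{eq:finalloss}.
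\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:early}]
By \eqref{eq:psi}, the condition on $\Psi$ implies $\gamma T/2\le A^*-14\alpha$. By Lemma~\ref{lem:feedback}(b), every step of task $l$ then uses that task's full matrix $G^{\rm all}$, which we write as $G^l=\bar G^l+E^l$. By (E2), $\|E^l\|\preceq\rho\sqrt{d/n}$. For any weights,
\[
\widehat F_k(w)=1-\langle G^k,Q\rangle+\frac1n\sum_j\big(y_j\Phi(w,x_j)-1\big)_+ .
\]

We first bound the last term at $w_k$ and $w_K$. By \eqref{eq:final} and the preceding proof, $g_y^k\le1-\frac12\Lambda^{C_1}\eps$ at both points. Let $J$ be the set of samples with margin above $1$. By Lemma~\ref{lem:fluct}, the last term is at most
\[
\frac1n\sum_{j\in J}|\Ec_j|-\tfrac12\Lambda^{C_1}\eps\,p_J\le O^*(\eps\omega)=O^*(\eps\nu).
\]

Next, by \eqref{eq:QS}, one step of a task $l>k$ changes $\langle G^k,Q\rangle$ by $h\tr(G^kG^lX)$, where $X=2S+hQG^l$. By (H4), $\|X\|\preceq\kappa^2$. By (H3) and $K\le\sqrt m$, we have $\|X\|_*\lesssim\|V\|_F^2\preceq\sqrt m$. Since the tasks are orthogonal, $\bar G^k\bar G^l=0$, and
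\[
G^kG^l=\bar G^kE^l+E^k\bar G^l+E^kE^l .
\]
The first two matrices have rank at most $2$. Hence
\[
h\,|\tr(G^kG^lX)|\preceq h\Big(\kappa^2\rho\sqrt{\frac dn}+\frac{\rho^2d\sqrt m}{n}\Big)=\gamma\Big(\rho\sqrt{\frac dn}+\rho^2\nu\Big).
\]
There are at most $KT$ such steps, and $\gamma T\lesssim L$. The total change is $O^*\big(\eps\sqrt{Kd/n}+\eps^2\nu\big)$, which completes the proof.
\end{proof}

\section{Necessary conditions: Proof of Proposition \ref{prop:lower}}\label{app:lower}
\begin{proof}
(a) We can only help the learner by giving it $n$ samples from each class, and by removing the random signs from the training and test inputs. Let $\mathbb P_y$ be the joint law of the training data and a test input $z$ from class $y$ of task $k$. Let $\mathbb P_0$ be the same law with the test input replaced by an independent $\mathcal N(0,\rho^2I)$ vector. The error is at least
\[
\tfrac12\big(1-\mathrm{TV}(\mathbb P_+,\mathbb P_-)\big)\ge\tfrac12-\max_y\mathrm{TV}(\mathbb P_y,\mathbb P_0).
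\]
Reveal all means other than $u=u_y^k$, which can only increase $\mathrm{KL}(\mathbb P_y\|\mathbb P_0)$. Then $u$ is uniform on the unit sphere of a subspace of dimension $d'\ge d/2$. Let $H_j$ be the KL divergence from the joint law of $u+\rho\xi_1,\dots,u+\rho\xi_j$ to $\mathcal N(0,\rho^2I)^{\otimes j}$. By the chain rule, $\mathrm{KL}(\mathbb P_y\|\mathbb P_0)\le H_{n+1}-H_n$.

The increments of $H_j$ are nondecreasing, because the samples are exchangeable and conditioning reduces entropy. Let $u'$ be an independent copy of $u$. Using $\mathrm{KL}\le\log(1+\chi^2)$ and $\E e^{s\langle u,u'\rangle}\le e^{s^2/(2d')}$, we get
\[
H_{n+1}-H_n\le\frac{H_{2n}}n\le\frac1n\log\E\exp\Big(\frac{2n\langle u,u'\rangle}{\rho^2}\Big)\le\frac{4n}{\rho^4d}.
\]
Pinsker's inequality finishes the proof.

(b) Draw a task uniformly at random, and let $X=y\Phi(w,x)$ be the margin of a test point. The offset cancels between the two classes, so $\bar q:=\E X$ is the average of the $2K$ signals $q_y^k$. Since $f(X)\ge1-X$, we have $\bar q\ge\frac12$. Since the means are orthogonal, $\|Q\|_F\ge\sqrt{2K}\,\bar q$.

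From $|X|\le X+2f(X)$ we get $\E|X|\le\bar q+1\le3\bar q$. As $\Ec=X-\E[X\mid k,y]$, it follows that $\E|\Ec|\le6\bar q$. On the other hand, given $(k,y)$, the fluctuation $\Ec$ is a Gaussian polynomial of degree two with variance at least $2\rho^4\|Q\|_F^2$. By Gaussian hypercontractivity, the $L^1$ and $L^2$ norms of such a polynomial agree up to an absolute constant. Thus $\rho^2\sqrt K\,\bar q\lesssim\bar q$, that is, $K\lesssim\rho^{-4}$.
\end{proof}

\end{document}
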